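\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Pb}{P_{\rm b}}
\newcommand{\PB}{P_{\rm B}}

\title{Polylogarithmic decay of the bit-MAP error suffices for block-MAP decoding of constant-rate Reed-Muller codes on BMS channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small must the bit error probability of a Reed-Muller (RM) code be to guarantee a small block error probability on the same channel? For codes of length $N$ and rate bounded away from $0$ and $1$, Kudekar, Kumar, Mondelli, Pfister and Urbanke showed that $N^{-\delta}$ is enough. Later bounds on the weight distribution relaxed this to roughly $2^{-\sqrt{\log N}\log\log N}$. The underlying union bound cannot get past the exponent $\sqrt{\log N}$.

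We show that a negative power of $\log N$ is enough. For rates bounded away from $0$ and $1$, all large $N$, and every binary memoryless symmetric channel, the bit-MAP and block-MAP error probabilities satisfy $\PB\le 2(\log_2N)^K\Pb+\exp(-N^{1/2-o(1)})$, where $K$ is a large absolute constant. The channel may depend on $N$, and no gap to capacity is assumed. The proof does not use the weight distribution. It confines a low-weight error to a small set that is almost independent of the noise, and then turns it into an error for an RM code of lower rate.
\end{abstract}

\begin{IEEEkeywords}
RM codes, bit-MAP decoding, block-MAP decoding, concentration of measure.
\end{IEEEkeywords}

\section{Introduction}

The Reed-Muller code $\RM(n,v)$ consists of the evaluations over $\F^n$ of the polynomials of degree at most $v$. It has length $N=2^n$, rate $R=2^{-n}\sum_{i\le v}\binom ni$ and minimum distance $d=2^{n-v}$. We consider rates bounded away from $0$ and $1$, for which $d=N^{1/2-o(1)}$ or $N^{1/2+o(1)}$.

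These codes achieve capacity on the binary erasure channel (BEC)~\cite{KKMPSU}. On a general binary memoryless symmetric (BMS) channel, the bit error probability $\Pb$ vanishes at every fixed rate below capacity~\cite{RP}, and so does the block error probability $\PB$~\cite{AS}. A recent proof by Pfister~\cite{Pfister} allows a gap to capacity of order $\log n/\sqrt n$. On the BEC, Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU} reach a gap of $N^{-1/2+o(1)}$.

Several of these proofs bound $\Pb$ first and then pass to $\PB$. This passage is easier if one may improve the channel slightly, since one can then use sharp thresholds~\cite{KKMPSU,TZ} or, on the BEC, the supports of subcodes~\cite{PSZ}. Our subject is the comparison of $\Pb$ and $\PB$ on one and the same channel, which may lie inside the transition window.

Such a comparison was given in~\cite{KKMPU}: if $\Pb=O(N^{-\delta})$ for some $\delta>0$, then $\PB\to0$. Wrong codewords far from the transmitted one are unlikely because they cause many bit errors. Nearby ones are handled by a union bound, based on a refinement of the weight distribution estimate of~\cite{KLP}. That paper also outlines an extension to $\Pb=O(2^{-n^{1/2+\delta}})$. Building on~\cite{SS}, Abbe and Sandon~\cite{AS} carried the union bound up to weight $N2^{-\sqrt n\log_2n}$ (see also~\cite{PR} and~\cite[Sec.~4.1]{HKMU}). Hence $\Pb=o(2^{-\sqrt n\log_2n})$ suffices, and we know of no weaker sufficient condition in the literature. As observed in~\cite[Remark~7]{KKMPU}, better weight distribution bounds cannot lower the exponent $1/2$; see Remark~\ref{rem:union} below.

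In this paper, we prove that $\Pb=o(n^{-K})$ suffices for an absolute constant $K$. The result is uniform over all BMS channels, including the binary symmetric channel. The main step is to show that, even slightly above capacity, errors of weight at most $N/n^K$ are very unlikely. Suppose that they were not. We show that most of such an error lies in a small set, a \emph{container}, whose entropy is far below the weight of the error. The noise on the container is therefore typical. Summing over the cosets of a subspace maps the container almost injectively to the coordinates of an RM code whose rate is below capacity, and there the error cannot occur.

Section~\ref{sec:main} presents the theorem and reduces it to a lemma on low-weight errors. That lemma is proved in Section~\ref{sec:proofs}, which ends with two remarks. Section~\ref{sec:concl} says what remains open.

\section{Main Result}\label{sec:main}

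We identify a binary word $u$ with its support and write $|u|$ for its weight. A uniform codeword $X$ is sent over a BMS channel $W$ of capacity $C(W)$, and $Y$ is the output. The error probability of the bit-MAP decoder, averaged over the positions, is $\Pb$. That of the block-MAP decoder is $\PB$. Rates and capacities are in bits, and $h_2$ is the binary entropy function. Throughout,
\[
K=10^6 .
\]
We have not tried to optimize this value.

\begin{theorem}[From bit-MAP to block-MAP]\label{th:main}
For every $\rho\in(0,1/2)$ there is an $n_0$ with the following property. If $n\ge n_0$ and $\RM(n,v)$ has rate $R\in[\rho,1-\rho]$, then on every BMS channel
\begin{equation}\label{eq:main}
\PB\le 2n^K\Pb+\exp(-d/n^{33}).
\end{equation}
In particular, take codes $\RM(n,v_n)$ whose rates converge to a limit in $(0,1)$, and arbitrary BMS channels $W_n$. If $\Pb=o(n^{-K})$, then $\PB\to0$.
\end{theorem}

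\begin{remark}[Decay rates]
One always has $\Pb\le\PB$. Thus, in the setting of the theorem, $\Pb\le\PB\le3n^K\Pb$ as long as $\Pb\ge\exp(-d/n^{33})$.
\end{remark}

Following~\cite{KKMPU}, we work with the randomized block-MAP decoder, which outputs a codeword $X'$ drawn from the posterior law of $X$ given $Y$. Its error pattern is the codeword $F=X+X'$. The next statement is~\cite[Lemma~3]{KKMPU}.

\begin{lemma}[Randomized decoding]\label{lem:rand}
For any code of length $N$ and any BMS channel, $\PB\le\Prob(F\ne0)\le2\PB$ and $\E|F|\le2N\Pb$.
\end{lemma}

Our contribution is the following lemma. It takes the place of~\cite[Lemma~4]{KKMPU}, which covers weights up to $N^{1-\beta}$.

\begin{lemma}[Low weights do not count]\label{lem:low}
Let $R\in[\rho,1-\rho]$ and $R\le C(W)+n^{-1/2}$, and let $n$ be large enough in terms of $\rho$. Then, for $0<w\le N/n^K$,
\[
\Prob(|F|=w)\le\exp(-w/n^{32}).
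\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that $R>C(W)+n^{-1/2}$. The conditional entropy of $X$ given $Y$ is at least $N(R-C(W))$ bits. By Fano's inequality for each position, it is at most $Nh_2(\Pb)$. Hence $h_2(\Pb)>n^{-1/2}$. This gives $\Pb>1/n$ for large $n$, and \eqref{eq:main} is trivial.

Otherwise, Lemma~\ref{lem:low} applies. Together with Lemma~\ref{lem:rand} and Markov's inequality, it yields
\begin{align*}
\PB&\le\Prob(|F|>N/n^K)+\Prob(d\le|F|\le N/n^K)\\
&\le2n^K\Pb+N\exp(-d/n^{32}).
\end{align*}
Hoeffding's inequality gives $|2v-n|=O(\sqrt n)$, so $d\ge2^{n/3}$ for large $n$. The last term is then at most $\exp(-d/n^{33})$.
\end{proof}

\section{Proof of Lemmas and Remarks}\label{sec:proofs}

Until Lemma~\ref{lem:low} is proved, we assume its hypotheses. All estimates hold for $n$ large enough in terms of $\rho$ alone. For a real vector $\lambda$ and a binary word $u$, put
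\[
\lambda(u)=\sum_{x\in u}\lambda_x,\qquad(\lambda^u)_x=(-1)^{u_x}\lambda_x .
\]
Norms and Lipschitz constants are Euclidean. A \emph{flat} is an affine subspace.

We use two standard properties of $\RM(m,r)$. Its restriction to a flat of codimension $i\le m-r$ is $\RM(m-i,r)$. Summing a codeword over each coset of a subspace of dimension $i\le r$ gives a codeword of $\RM(m-i,r-i)$. The second operation is the iterated derivative used in~\cite{KLP,KKMPU}.

We also need the following consequence of Finner's inequality~\cite{Finner} and Hoeffding's lemma; see also~\cite{GLSS}. Let $\bar\xi$ be the average of finitely many $[-1,1]$-valued functions of independent random variables. If each variable is used by at most a fraction $\theta$ of the functions, then, for $t>0$,
\begin{equation}\label{eq:finner}
\Prob(\bar\xi\le\E\bar\xi-t)\le e^{-t^2/(2\theta)}.
\end{equation}

We begin by replacing the channel with one whose noise concentrates like a Gaussian vector.

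\begin{lemma}[Smoothing the channel]\label{lem:smooth}
There is a BMS channel $\widetilde W$, degraded with respect to $W$, such that $C(\widetilde W)\ge R-2n^{-1/2}$. Its output is its own log-likelihood ratio and has magnitude at most $\ln n$. On input $0$, the output law $P$ is that of $q(\omega)$, where $\omega$ is uniform on $[0,1]$ and $q$ is $n^4$-Lipschitz.
\end{lemma}

\begin{proof}
The log-likelihood ratio of $W$ has a magnitude $t\in[0,\infty]$ that is independent of the input. Given $t$, its sign is wrong with probability $1/(1+e^t)$. By flipping the sign at random, we can lower $t$ to any smaller value.

First replace $t$ by $\min(t,\ln n)$. Next, let $L$ be the largest number with $\Prob(t\ge L)\ge1/n$, and replace $t$ by $\min(t,L)$. Finally, with probability $1/n$, multiply $t$ by an independent uniform variable on $[0,1]$. The three steps lose at most $h_2(1/(n+1))$, $1/n$ and $1/n$ in capacity, respectively. This gives the capacity bound, which also forces $L>0$.

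The law $P$ is supported on $[-L,L]$, and every interval $I\subseteq[-L,L]$ satisfies
\[
P(I)\ge\frac1{n^2}\cdot\frac{|I|}{L}\cdot\frac1{n+1}\ge\frac{|I|}{n^4}.
\]
Hence the quantile function $q$ of $P$ is $n^4$-Lipschitz.
\end{proof}

A vector $\Lambda\sim P^M$ is thus an $n^4$-Lipschitz image of a standard Gaussian vector. By Gaussian concentration~\cite{BLM}, an $a$-Lipschitz function $\psi(\Lambda)$ with median $\mu$ satisfies, for either sign and all $t>0$,
\begin{equation}\label{eq:gauss}
\Prob\big(\pm(\psi(\Lambda)-\mu)\ge t\big)\le e^{-t^2/(2a^2n^8)}.
\end{equation}
If $\psi\ge0$ and $\mu=0$, integration gives $\E\exp(\psi^2/(4a^2n^8))\le2$. The variational formula for relative entropy (in nats) then shows that, for every law $Q$,
\begin{equation}\label{eq:dv}
\E_Q\,\psi^2\le4a^2n^8\big(D(Q\|P^M)+1\big).
\end{equation}

Put $s=\lceil3\log_2n\rceil$. We call $(m,r)$ \emph{admissible} if
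\[
n-\sqrt n\le m\le n,\quad r\ge0,\quad 2r-m\le2v-n-3s.
\]
In that case $r\le v$, and $\RM(m-s,r)$ has minimum distance at least $2^{n/3}$. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem, $R=\Phi((2v-n)/\sqrt n)+O(n^{-1/2})$, while the rate of $\RM(m-2s,r)$ is at most $\Phi((2v-n-s)/\sqrt n)+O(n^{-1/2})$. Both arguments of $\Phi$ are bounded and $s\to\infty$. Therefore
\begin{equation}\label{eq:rate}
\text{the rate of }\RM(m-2s,r)\text{ is at most }R-4n^{-1/2}.
\end{equation}

The next lemma trades a gap to capacity for a margin in likelihood. Its first step is a version of Pfister's argument~\cite{Pfister}, which applies Finner's inequality to the flats of~\cite{AScam}. A similar trade for linear programming decoding appears in~\cite{BGU}.

\begin{lemma}[Decoding with a margin]\label{lem:margin}
Let $(m,r)$ be admissible and let $\Lambda$ have independent coordinates of law $P$. With probability at least $1-e^{-n^2}$, every $c\in\RM(m-s,r)$ satisfies $\Lambda(c)\ge|c|/n^2$.
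\end{lemma}

\begin{proof}
Let $W'$ be $\widetilde W$ followed by an erasure with probability $1/n$. Then $C(W')\ge R-3n^{-1/2}$.

\emph{Step 1: the code is decodable on $W'$.} Send a uniform word $\tilde X$ of $\RM(m-2s,r)$ over $W'$, with output $\tilde Y$. The chain rule gives, in bits,
\begin{align*}
I(\tilde X;\tilde Y)&=\sum_x\big(C(W')-I(\tilde Y_x;\tilde Y_{<x})\big)\\
&\ge\sum_x\big(C(W')-I(\tilde X_x;\tilde Y_{\sim x})\big),
\end{align*}
where $\tilde Y_{\sim x}$ omits position $x$. By \eqref{eq:rate} and transitivity, $I(\tilde X_x;\tilde Y_{\sim x})\ge n^{-1/2}$ for every $x$. Let $\xi=\E[(-1)^{\tilde X_x}\mid\tilde Y_{\sim x}]$. Since $1-h_2((1+\xi)/2)\le\xi^2$,
\[
\E[(-1)^{\tilde X_x}\xi]=\E\xi^2\ge n^{-1/2}.
\]
By linearity and channel symmetry, the left side is unchanged if we condition on the transmitted word.

To decode position $x$ of $\RM(m-s,r)$, average this estimate over all flats of codimension $s$ through $x$ and take the sign. Any other position lies in at most a fraction $2^{-s}\le n^{-3}$ of these flats. Applying \eqref{eq:finner} conditionally on the transmitted word bounds the bit error by $e^{-n^2/2}$. Hence the block error is $o(1)$.

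Let $\mathcal E$ be the set of erased positions, independent of $\Lambda$, and put
\[
\Sigma=\sum_{c\in\RM(m-s,r)}e^{-\Lambda(c\setminus\mathcal E)}.
\]
When the zero word is sent, its posterior probability is $1/\Sigma$. Lemma~\ref{lem:rand} gives $\E[1-1/\Sigma]=o(1)$, so $\Prob(\Sigma>2)=o(1)$.

\emph{Step 2: restoring the erased outputs.} Fix the weight $w\ge2^{n/3}$ of a nonzero codeword. Let $\psi_w(\lambda)$ be the minimum of $\lambda(c)$ over the codewords of weight $w$, and define
\[
\Sigma'=\sum_{c:\,|c\cap\mathcal E|\ge w/(2n)}e^{-\Lambda(c\setminus\mathcal E)-\Lambda(c\cap\mathcal E)/2}.
\]
The Bhattacharyya parameter $z=\E e^{-\Lambda_x/2}$ is at most $(1-C(\widetilde W)^2)^{1/2}$~\cite{Arikan}, so it is bounded away from $1$. Given $\mathcal E$ and the coordinates of $\Lambda$ outside $\mathcal E$, the mean of $\Sigma'$ is at most $\Sigma z^{w/(2n)}$. Therefore
\begin{equation}\label{eq:sigma}
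\Prob(\Sigma'\ge e^{-3w/n^2})\le\Prob(\Sigma>2)+2z^{w/(2n)}e^{3w/n^2},
\end{equation}
which is $o(1)$ uniformly in $w$.

Now condition on a value of $\Lambda$ with $\psi_w(\Lambda)\le2w/n^2$, and let $c$ attain the minimum. Over the choice of $\mathcal E$, the variable $\Lambda(c\setminus\mathcal E)+\Lambda(c\cap\mathcal E)/2$ has mean $(1-\frac1{2n})\Lambda(c)\le2w/n^2$ and variance at most $w\ln^2n$. By Chebyshev's inequality, with probability $1-o(1)$ it is at most $3w/n^2$ and also $|c\cap\mathcal E|\ge w/(2n)$. In that case $\Sigma'\ge e^{-3w/n^2}$. Comparing with \eqref{eq:sigma}, we get $\Prob(\psi_w(\Lambda)\le2w/n^2)=o(1)$.

Thus the median of $\psi_w(\Lambda)$ is at least $2w/n^2$. Since $\psi_w$ is $\sqrt w$-Lipschitz, \eqref{eq:gauss} gives
\[
\Prob(\psi_w(\Lambda)\le w/n^2)\le e^{-w/(2n^{12})}.
\]
Summing over the at most $N$ values of $w$ proves the claim.
\end{proof}

From here on, entropies are in nats. For a random vector $\Lambda\in\mathbb R^M$ and a discrete random variable $U$, define
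\[
\kappa(\Lambda\mid U)=\E_U\,D\big(\mathrm{Law}(\Lambda\mid U)\,\|\,P^M\big),
\]
and write $\kappa(\Lambda)$ if $U$ is constant. This quantity measures how far $\Lambda$ is from channel noise once $U$ is known. It satisfies
\begin{equation}\label{eq:k1}
\kappa(\Lambda\mid U)=\kappa(\Lambda)+I(\Lambda;U)\le\kappa(\Lambda)+H(U).
\end{equation}
In particular, it does not increase when $U$ is replaced by a function of $U$. Since $P^M$ is a product law, we also have
\begin{equation}\label{eq:k2}
\sum_i\kappa(\Lambda_{A_i}\mid U)\le\kappa(\Lambda\mid U)
\end{equation}
for disjoint lists of coordinates $A_i$, which may depend on $U$. Finally, if $U$ is a word of length at most $N$ with $\E|U|\le a$, where $1\le a\le N$, then subadditivity and concavity give
\begin{equation}\label{eq:sparse}
H(U)\le a\ln(eN/a)\le an.
\end{equation}

The following lemma is the central tool. It concerns a received word that has two explanations, each consisting of a codeword, a perturbation and nearly typical noise. The two explanations can differ only in places that are essentially determined by the perturbations. The proof combines local self-correction, in the spirit of~\cite{BLR,Pfister}, with the view of decoding as optimization over the codeword polytope~\cite{FWK}.

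\begin{lemma}[Two explanations]\label{lem:core}
Let $(m,r)$ be admissible. To each word $u$ on $\F^m$ one can assign a set $\Gamma(u)\subseteq\F^m$, with
\[
|\Gamma(u)|\le n^{11}(|u|+1),
\]
so that the following holds. Let the words $F,U,U'$ and the real vector $\Lambda$ have any joint law such that $F+U+U'\in\RM(m,r)$. Then
\begin{multline*}
\E\big|F\setminus(\Gamma(U)\cup\Gamma(U'))\big|\\
\le n^{13}\big(\kappa(\Lambda\mid U)+\kappa(\Lambda^F\mid U')+1\big).
\end{multline*}
\end{lemma}

\begin{proof}
\emph{Step 1: a Lipschitz decoder.} Let $M=2^m$. For a flat $A$ of codimension $s$, let $\phi^A(\lambda)$ be the Euclidean projection of $n^2\lambda_A$ onto the convex hull of the vectors $((-1)^{b_x})_{x\in A}$, $b\in\RM(m,r)$. Define
\[
\phi_x(\lambda)=\E_G\,\phi^{x+G}_x(\lambda)\in[-1,1],
\]
where $G$ is a uniform subspace of codimension $s$. The cosets of each $G$ partition $\F^m$, and projections onto convex sets are $1$-Lipschitz. Hence $\phi:\mathbb R^M\to\mathbb R^M$ is $n^2$-Lipschitz. The polytopes are invariant under sign changes by codewords, so
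\begin{equation}\label{eq:equi}
\phi(\lambda^b)=\phi(\lambda)^b\quad\text{for all }b\in\RM(m,r).
\end{equation}

By the optimality condition for projections, $\phi^A(\lambda)$ is the all-one vector $\mathbf 1$ if $\sum_{x\in A\cap b}(n^2\lambda_x-1)\ge0$ for every codeword $b$. Let $Z\sim P^M$. Lemma~\ref{lem:margin} gives $\E\|\phi(Z)-\mathbf 1\|^2\le4Me^{-n^2}\le1$. Since $\|Z^u-Z\|^2\le4|u|\ln^2n$, it follows that
\begin{equation}\label{eq:l2}
\E\|\phi(Z^u)-\mathbf 1\|^2\le2+8n^4|u|\ln^2n.
\end{equation}

\emph{Step 2: the set $\Gamma(u)$.} For $\omega\in[0,1]$, let $e_x(\omega)$ be the mean of $1-\phi_x(Z^u)$ when $Z_x$ is set to $q(\omega)$. This function of $\omega$ is $n^6$-Lipschitz. Put
\[
\Gamma(u)=u\cup\{x:\max_\omega e_x(\omega)>1/4\}.
\]
If the maximum exceeds $1/4$, then $e_x\ge1/8$ on an interval of length $1/(8n^6)$. Hence $\E(1-\phi_x(Z^u))^2\ge1/(512n^6)$, and \eqref{eq:l2} gives the bound on $|\Gamma(u)|$.

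For $x\notin\Gamma(u)$, the conditional mean of $\phi_x(Z^u)$ given $Z_x$ is at least $3/4$. Every other coordinate lies in at most a fraction $n^{-3}$ of the flats $x+G$. By \eqref{eq:finner}, $\Prob(\phi_x(Z^u)\le1/2)\le e^{-n^3/32}$. Consequently, the $n^2$-Lipschitz function
\[
\psi_u(\lambda)=\Big(\sum_{x\notin\Gamma(u)}\big(\tfrac12-\phi_x(\lambda^u)\big)_+^2\Big)^{1/2}
\]
has median $0$ under $P^M$. Applying \eqref{eq:dv} for each value of $U$, and then for each value of $U'$, we obtain
\begin{equation}\label{eq:two}
\begin{split}
\E\,\psi_U(\Lambda)^2&\le4n^{12}\big(\kappa(\Lambda\mid U)+1\big),\\
\E\,\psi_{U'}(\Lambda^F)^2&\le4n^{12}\big(\kappa(\Lambda^F\mid U')+1\big).
\end{split}
\end{equation}

\emph{Step 3: comparing the explanations.} Let $b=F+U+U'$, so that $(\Lambda^F)^{U'}=(\Lambda^U)^b$. If $x\in F$ lies outside $\Gamma(U)\cup\Gamma(U')$, then $b_x=1$. By \eqref{eq:equi}, the numbers $\phi_x(\Lambda^U)$ and $\phi_x((\Lambda^F)^{U'})$ are opposite, so one of them is at most $0$. Each such $x$ therefore contributes at least $1/4$ to $\psi_U(\Lambda)^2+\psi_{U'}(\Lambda^F)^2$. The claim follows from \eqref{eq:two}.
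\end{proof}

To apply Lemma~\ref{lem:core}, we cut $\F^n$ into $2^j$ parallel flats, which we call cells, and sum a codeword over a subspace of cells. The sum belongs to a code of lower rate if the dimension of this subspace is well above $j/2$. The next lemma splits such a subspace, with its origin removed, into two parts. Either part can be placed inside a fixed sparse set around at least half of the cells. The sparse set is built from a Hamming ball, as in Ruzsa's niveau sets~\cite{Ruzsa}.

\begin{lemma}[Splitting a subspace]\label{lem:geom}
Let $k$ be a large integer and $j=25k$. Let $V_1\subset V_2\subset\F^j$ be subspaces of dimensions $10k$ and $16k$, and put $D_1=V_1\setminus\{0\}$ and $D_2=V_2\setminus V_1$. For $a=1,2$, there is a set $S_a\subseteq\F^j$ of density at most $2^{-k/1000}$ with the following property. For at least half of the points $c\in\F^j$, some $g\in\mathrm{GL}(j,\F)$ satisfies $c+gD_a\subseteq S_a$.
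\end{lemma}

\begin{proof}
Let $p\in\{25k,15k\}$ and $S^{(p)}=\{c\in\F^p:|c|\le0.495p\}$. By Hoeffding's inequality, this set has density at most $e^{-p/20000}\le2^{-k/1000}$, and at least half of all points satisfy $0.495p\le|c|\le0.505p$.

Fix such a point $c$. Among the vectors supported in $c$, choose a uniform subspace $V_c$ of dimension $0.4p$. It contains a given nonzero vector with probability at most $2^{-0.095p}$. At most $2^{h_2(0.01)p}\le2^{0.081p}$ vectors have weight at most $0.01p$, so some choice of $V_c$ contains none of them except $0$. For nonzero $y\in V_c$, we then have $|c+y|=|c|-|y|\le0.495p$. Hence $c+(V_c\setminus\{0\})\subseteq S^{(p)}$.

For $a=1$, take $S_1=S^{(25k)}$ and let $g$ map $V_1$ onto $V_c$. For $a=2$, identify $\F^j/V_1$ with $\F^{15k}$ and let $S_2$ be the preimage of $S^{(15k)}$. If $\bar c$ is the image of $c$, choose $g$ so that it preserves $V_1$ and maps $V_2$ onto the preimage of $V_{\bar c}$. This is possible because that preimage has dimension $10k+6k$.
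\end{proof}

Call $(F,\Lambda)$ a \emph{confusing pair of weight} $w>0$ if:
\begin{itemize}
\item $F$ is a random codeword of $\RM(n,v)$ of weight $w$, and $\Lambda$ is a random vector in $\mathbb R^N$;
\item their joint law is invariant under the affine permutations of $\F^n$;
\item $\kappa(\Lambda)\le wn^{-32}$ and $\kappa(\Lambda^F)\le wn^{-32}$.
\end{itemize}
Note that $w\ge d\ge2^{n/3}$, so $w$ exceeds every fixed power of $n$.

\begin{lemma}[A container of small entropy]\label{lem:cont}
For every confusing pair of weight $w$, there is a set $T\subseteq\F^n$, determined by $F$, such that
\[
H(T)\le wn^{-29},\quad\E|F\setminus T|\le wn^{-16},\quad\E|T|\le wn^{K-30}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:geom} with $k=1000\lceil32\log_2n\rceil$. Then $S_1$ and $S_2$ have density at most $n^{-32}$, and $J=2^j$ is bounded by a fixed power of $n$. Call $c$ \emph{$a$-good} if it has the property in that lemma, and fix a corresponding map $g_c^a$.

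Write $\F^n=\F^m\times\F^j$ with $m=n-j$. Let $F_c$ and $\Lambda_c$ be the restrictions to the cell $\F^m\times\{c\}$, and put $F_S=(F_c)_{c\in S}$. For $g\in\mathrm{GL}(j,\F)$, define
\[
U^a_{c,g}=\sum_{y\in D_a}F_{c+gy},\qquad a=1,2.
\]
Then $F_c+U^1_{c,g}+U^2_{c,g}$ is the sum of $F$ over the cells in $c+gV_2$, so it lies in $\RM(m,v-16k)$. The pair $(m,v-16k)$ is admissible, since $2(v-16k)-m=2v-n-7k$.

\emph{Step 1: covering one cell.} By invariance, $\E|F_{S_a}|\le wn^{-32}$, so \eqref{eq:sparse} gives $H(F_{S_a})\le wn^{-31}$. By \eqref{eq:k1} and \eqref{eq:k2},
\[
\sum_c\kappa(\Lambda_c\mid F_{S_a})\le2wn^{-31}.
\]
If $c$ is $a$-good and $g=g^a_c$, then $U^a_{c,g}$ is a function of $F_{S_a}$. There are at least $J/2$ such cells. Moreover, by invariance, $\kappa(\Lambda_c\mid U^a_{c,g})$ does not depend on $(c,g)$. Hence, for \emph{all} $c$ and $g$,
\[
\kappa(\Lambda_c\mid U^a_{c,g})\le4wn^{-31}/J.
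\]
The same argument applies with $\Lambda^F$ in place of $\Lambda$. Lemma~\ref{lem:core} now gives, for all $c$ and $g$,
\begin{equation}\label{eq:cell}
\E\big|F_c\setminus(\Gamma(U^1_{c,g})\cup\Gamma(U^2_{c,g}))\big|\le wn^{-17}/J.
\end{equation}

\emph{Step 2: reading only a few cells.} Draw independent uniform affine permutations $\pi_1,\dots,\pi_n$ of $\F^j$, independently of $F$, and let $h_t$ be the linear part of $\pi_t$. We build $T$ as follows. For every $t$, $a$ and $c$ such that $c'=\pi_t^{-1}(c)$ is $a$-good, set $g=h_tg^a_{c'}$ and add $\Gamma(U^a_{c,g})\times\{c\}$ to $T$. For this choice,
\[
c+gD_a=\pi_t(c'+g^a_{c'}D_a)\subseteq\pi_t(S_a).
\]
Thus, for any fixed permutations, $T$ is determined by the restriction of $F$ to a fixed set of density at most $2n^{-31}$. By \eqref{eq:sparse}, $H(T)\le wn^{-29}$. Each cell receives at most $2n$ sets, so we also have
\[
\E|T|\le2nJ\cdot n^{11}\big(2^{16k}w/J+1\big)\le wn^{K-30},
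\]
where we used $2^{16k}\le2^{16000}n^{512000}$.

It remains to choose the permutations. Fix $F$ and a point $x\in F_c$. Let $\varepsilon(x,c)$ be the fraction of maps $g$ for which $x\notin\Gamma(U^1_{c,g})\cup\Gamma(U^2_{c,g})$. If $\varepsilon(x,c)\le1/2$, then there is an $a$ such that $x\in\Gamma(U^a_{c,g})$ for at least a quarter of all $g$. For each $t$, the point $\pi_t^{-1}(c)$ and the map $h_t$ are independent and uniform. So this point is $a$-good with probability at least $1/2$, and in that case the resulting $g$ is uniform. Hence $(x,c)\notin T$ with probability at most $(7/8)^n$.

By \eqref{eq:cell}, the expected number of points of $F$ with $\varepsilon(x,c)>1/2$ is at most $2wn^{-17}$. Averaging over $F$ and the permutations, we get
\[
\E|F\setminus T|\le2wn^{-17}+w(7/8)^n\le wn^{-16}.
\]
Fix permutations for which this bound holds.
\end{proof}

A second application of Lemma~\ref{lem:core} completes the argument.

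\begin{proof}[Proof of Lemma~\ref{lem:low}]
Suppose that $\Prob(|F|=w)>\exp(-w/n^{32})$ for some $0<w\le N/n^K$. Using independent randomness, degrade $Y$ to an output $\widetilde Y$ of $\widetilde W$, and put $\Lambda=\widetilde Y^X$. Then $\Lambda^F=\widetilde Y^{X'}$. The pairs $(X,\widetilde Y)$ and $(X',\widetilde Y)$ have the same law, so both $\Lambda$ and $\Lambda^F$ have law $P^N$.

The law of $(F,\Lambda)$ is affine invariant, and so is the event $\{|F|=w\}$. Conditioning on this event multiplies probabilities by at most $\exp(w/n^{32})$. Therefore, under the conditional law, $(F,\Lambda)$ is a confusing pair. We use this law from now on, and we take $T$ from Lemma~\ref{lem:cont}.

Let $V\subseteq\F^n$ be an independent uniform subspace of dimension $3s$. Two distinct points lie in the same coset of $V$ with probability at most $2^{3s}/N\le8n^9/N$. Hence the expected number of points of $F$ that share a coset with a different point of $T$ is at most
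\[
w\cdot\E|T|\cdot8n^9/N\le8wn^{-21}.
\]
Fix a subspace $V$ for which this bound holds.

Order $\F^n$ in any fixed way. From each coset of $V$, select its first point in $T$ if there is one, and its first point otherwise. This selection $\sigma$ is a function of $T$. Let $F_\sigma$ and $\Lambda_\sigma$ be the restrictions to the selected points, indexed by $\F^n/V$. An unselected point of $F$ either lies outside $T$ or shares its coset with another point of $T$. Thus the number $\zeta$ of unselected points of $F$ satisfies
\begin{equation}\label{eq:lost}
\E\zeta\le2wn^{-16},\qquad\E|F_\sigma|=w-\E\zeta>w/2.
\end{equation}

Let $U'$ be the word on $\F^n/V$ whose entry at each coset is the sum of $F$ over the unselected points of that coset. Then $F_\sigma+U'$ lies in $\RM(n-3s,v-3s)$, and $(n-3s,v-3s)$ is admissible. Since $|U'|\le\zeta$, \eqref{eq:sparse} gives $H(U')\le2wn^{-15}$. By \eqref{eq:k1} and \eqref{eq:k2},
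\[
\kappa(\Lambda_\sigma)\le\kappa(\Lambda_\sigma\mid T)\le\kappa(\Lambda)+H(T)\le2wn^{-29}.
\]
The same bound holds for $(\Lambda^F)_\sigma=(\Lambda_\sigma)^{F_\sigma}$, and hence
\[
\kappa\big((\Lambda_\sigma)^{F_\sigma}\mid U'\big)\le2wn^{-29}+2wn^{-15}.
\]
Apply Lemma~\ref{lem:core} to the words $F_\sigma$, $U=0$, $U'$ and the vector $\Lambda_\sigma$. We obtain
\begin{align*}
\E|F_\sigma|&\le|\Gamma(0)|+\E|\Gamma(U')|+n^{13}\cdot3wn^{-15}\\
&\le2n^{11}+2wn^{-5}+3wn^{-2}<w/2.
\end{align*}
This contradicts \eqref{eq:lost}.
\end{proof}

We end with two remarks, one on the method and one on the form of \eqref{eq:main}.

\begin{remark}[The union bound diverges in this range]\label{rem:union}
Let $\ell=o(\sqrt n)$ and $M=N2^{-\ell}$. The codewords supported on a flat of codimension $\ell$ form a copy of $\RM(n-\ell,v-\ell)$, whose rate is $R-o(1)$. By the MacWilliams identity, their contribution to the Bhattacharyya sum $\sum_cz^{|c|}$ is at least $2^{(R-1-o(1))M}(1+z)^M$. This grows exponentially in $M$ at every fixed rate above the cutoff rate $1-\log_2(1+z)$. At such rates, this union bound cannot reach weight $N2^{-o(\sqrt n)}$, even with the exact weight distribution.
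\end{remark}

\begin{remark}[An additive term is needed]
Fix the code and let the erasure probability of a BEC tend to $0$. Errors are then dominated by the erasure of a single codeword of minimum weight, so $\PB/\Pb\to N/d$. For large $n$, this exceeds $2n^K$. Hence \eqref{eq:main} would be false without its last term.
\end{remark}

\section{Conclusions}\label{sec:concl}

For long RM codes of rate bounded away from $0$ and $1$, the bit-MAP and block-MAP error probabilities on any BMS channel agree up to a factor polylogarithmic in $N$ and an additive term $\exp(-N^{1/2-o(1)})$. We have not shown that $\Pb\to0$ by itself implies $\PB\to0$. That would follow if Lemma~\ref{lem:low} could be extended from weights up to $N/n^K$ to weights up to a fixed fraction of $N$. The present argument loses powers of $n$ and does not reach this range.

\begin{thebibliography}{99}

\bibitem{KKMPSU} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed-Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

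\bibitem{RP} G.~Reeves and H.~D. Pfister, ``Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{AS} E.~Abbe and C.~Sandon, ``A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. FOCS}, 2023, arXiv:2304.02509.

\bibitem{Pfister} H.~D. Pfister, ``Yet another proof that Reed-Muller codes achieve capacity,'' arXiv:2612.50946.

\bibitem{HKMU} H.~Hassani, S.~Kudekar, M.~Mondelli, and R.~Urbanke, ``Optimal finite-length scaling for Reed-Muller codes on the BEC,'' arXiv:2612.22719.

\bibitem{TZ} J.-P. Tillich and G.~Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol.~9, 2000.

\bibitem{PSZ} H.~D. Pfister, O.~Sprumont, and G.~Z\'emor, ``From bit to block: Capacity on erasure channels,'' preprint, 2025.

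\bibitem{KKMPU} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, and R.~Urbanke, ``Comparing the bit-MAP and block-MAP decoding thresholds of Reed-Muller codes on BMS channels,'' in \emph{Proc. ISIT}, 2016, arXiv:1601.06048.

\bibitem{KLP} T.~Kaufman, S.~Lovett, and E.~Porat, ``Weight distribution and list-decoding size of Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{SS} O.~Sberlo and A.~Shpilka, ``On the performance of Reed-Muller codes with respect to random errors and erasures,'' in \emph{Proc. SODA}, 2020, arXiv:1811.12447.

\bibitem{PR} H.~D. Pfister and G.~Reeves, ``From symmetry to capacity: Nested codes on binary memoryless symmetric channels,'' arXiv:2504.15394.

\bibitem{Finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, 1992.

\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Structures Algorithms}, vol.~47, 2015.

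\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{AScam} E.~Abbe and C.~Sandon, ``Reed-Muller codes have vanishing bit-error probability below capacity: A new tighter proof via camellia boosting,'' preprint, 2023.

\bibitem{BGU} L.~Bazzi, B.~Ghazi, and R.~Urbanke, ``Linear programming decoding of spatially coupled codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{BLR} M.~Blum, M.~Luby, and R.~Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. System Sci.}, vol.~47, 1993.

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

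\bibitem{Ruzsa} I.~Z. Ruzsa, ``Essential components,'' \emph{Proc. London Math. Soc.}, vol.~54, 1987.

\end{thebibliography}

\end{document}
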